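# Optimal Two-Point Estimates for the Distance Function to a Prox-regular Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\xi,\xi'$ be unit proximal normals to an $r$-prox-regular subset of a Hilbert space at points $p,p'$ with $\|p'-p\|\le 2r$, and let $q=p+r\xi$, $q'=p'+r\xi'$. We show that the hypomonotonicity inequality $\langle p'-p,q'-q\rangle\ge0$ improves to
$$\langle p'-p,q'-q\rangle\ge \frac{\|p'-p\|^2\|q'-q\|^2}{12r^2},$$
which is one member of a one-parameter family of estimates. In dimension at least three, every constant in the family is best possible, and a converse holds: two points with normals satisfying the estimates with tripled constants come from an $r$-prox-regular set. The factor $3$ can be replaced by any factor larger than $1$ when $\|p'-p\|/r$ and $\|q'-q\|/r$ are small enough. In these dimensions, no finite system of polynomial inequalities describes the two-point data exactly. Finally, in dimension at least two and for every $k$, we construct a family of points with normals, finite in the planar case, such that any $k$ of them come from an $r$-prox-regular set while the whole family comes from no $0.93r$-prox-regular set.

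**Keywords** Variational analysis · Prox-regularity · Distance function · Hypomonotonicity · Interpolation

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 53A04

## 1 Introduction

The theory of $r$-prox-regular sets (see, e.g., [4–6, 13]) rests on the inequality
$$\langle \xi,p'-p\rangle\le\frac1{2r}\|p'-p\|^2, \tag{1}$$
where $p,p'$ belong to the set and $\xi$ is a unit proximal normal at $p$. F. Nacry and L. Thibault [12] derived from it a series of estimates comparing the distance function, its subgradients and the metric projection at two points which may lie outside the set.

We ask how far estimates of this kind can be improved. This is an interpolation problem: a list of two-point estimates is final exactly when all data obeying it come from some $r$-prox-regular set. For convex sets, the inequalities $\langle\xi,p'-p\rangle\le0$ are final for any number of points, as one sees by taking a closed convex hull. For prox-regular sets we find a further family of inequalities, with a quartic term coupling the two normals. In dimension at least three its constants are optimal, and it is final up to a factor $3$, which can be brought arbitrarily close to $1$ at small scales. To our knowledge these inequalities are new even in $\mathbb R^3$.

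Section 2 fixes the notation, and Section 3 studies curves of bounded curvature. The new estimates are proved in Section 4. Their optimality and the converse results occupy Section 5. Section 6 shows that, from dimension two on, no test on a bounded number of points at a time solves the interpolation problem, even if a fixed small loss in $r$ is allowed.

## 2 Notation and Preliminaries

In all that follows, $\mathcal H$ is a real Hilbert space with unit sphere $\mathbb S$, $B(x,r)$ denotes an open ball, and $r>0$ is real. For a nonempty closed set $S$ we write $d_S$ for the distance function and $P_S(x)$ for the nearest point to $x$ when it exists and is unique. We put $U_r(S):=\{d_S<r\}$ and $\mathrm{Tube}_r(S):=U_r(S)\setminus S$. Dots denote derivatives with respect to a real variable.

### 2.1 Prox-regular Sets

The *proximal normal cone* $N(S;p)$ at $p\in S$ is the convex cone of vectors $\zeta$ such that $p$ is a nearest point of $p+t\zeta$ in $S$ for some $t>0$.

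**Definition 1** A nonempty closed set $S$ is *$r$-prox-regular* if $B(p+r\xi,r)\cap S=\emptyset$ for all $p\in S$ and $\xi\in N(S;p)\cap\mathbb S$, that is, if (1) holds.

By an *arc* we mean a differentiable mapping $\gamma$ from a compact interval of length in $]0,\pi[$ into $\mathcal H$, such that $\|\dot\gamma\|=1$ and $\dot\gamma$ is $1$-Lipschitz. We need two known facts.

**Proposition 1** *Let $S$ be a nonempty closed subset of $\mathcal H$.*

(a) *The set $S$ is $r$-prox-regular if and only if $d_S$ is $C^1$ on $\mathrm{Tube}_r(S)$. In that case $P_S$ is well defined and continuous on $U_r(S)$, and $\nabla d_S(x)=(x-P_S(x))/d_S(x)$ on $\mathrm{Tube}_r(S)$.*

(b) *If $S$ is $1$-prox-regular, any $p,p'\in S$ with $0<\|p'-p\|<2$ are joined by an arc lying in $S$.*

For (a), see [4, 5] or [12, Proposition 1]. Assertion (b) goes back to G.E. Ivanov and is contained in [9, Theorems 1.1 and 1.3]: a shortest curve in $S$ from $p$ to $p'$ exists, its length is at most $2\arcsin(\|p'-p\|/2)$, and its arclength parametrization has a $1$-Lipschitz derivative.

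### 2.2 Normal Pairs

**Definition 2** A *normal pair* is an element $(p,\xi)$ of $\mathcal H\times\mathbb S$. A set $S$ *realizes* it if $p\in S$ and $\xi\in N(S;p)$. A family of normal pairs is *$r$-realizable* if one $r$-prox-regular set realizes all its members.

Given $d\in\,]0,r[$, an $r$-prox-regular set $S$ realizes $(p,\xi)$ if and only if $d_S(x)=d$ and $\nabla d_S(x)=\xi$ at $x=p+d\xi$. Realizability is therefore the interpolation problem for values and gradients of the distance function on the tube.

A *couple* consists of two normal pairs $(p,\xi)$, $(p',\xi')$. We associate with it the points $q:=p+r\xi$, $q':=p'+r\xi'$ and the numbers
$$X:=\frac{\|p'-p\|^2}{r^2},\quad Y:=\frac{\|q'-q\|^2}{r^2},\quad V:=\frac{\|p'-q\|^2}{r^2}-1,\quad V':=\frac{\|p-q'\|^2}{r^2}-1.$$
For fixed $r$, they determine the couple up to isometry. Expanding the squares gives
$$V=X-\tfrac2r\langle\xi,p'-p\rangle,\qquad V'=X+\tfrac2r\langle\xi',p'-p\rangle,\qquad V+V'=\tfrac2{r^2}\langle p'-p,q'-q\rangle. \tag{2}$$
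Thus (1), written at $p$ and at $p'$, says that $V\ge0$ and $V'\ge0$. By dilation, **we take $r=1$ in all proofs**.

We shall also use the following identity, where $\lambda_0+\lambda_1=\mu_0+\mu_1=1$:
$$\Big\|\sum_i\lambda_iu_i-\sum_j\mu_jv_j\Big\|^2=\sum_{i,j}\lambda_i\mu_j\|u_i-v_j\|^2-\lambda_0\lambda_1\|u_0-u_1\|^2-\mu_0\mu_1\|v_0-v_1\|^2. \tag{3}$$

### 2.3 The Constants

For $a,b>0$, define
$$\kappa(a,b):=\int_0^1\frac{ab\,t(1-t)}{a(1-t)+bt}\,dt .$$
This function is symmetric and homogeneous of degree one. Taking the denominator as the variable of integration, we get
$$\kappa(a,b)=\frac{ab\,\big(a^2-b^2-2ab\ln(a/b)\big)}{2(a-b)^3}\quad(a\ne b),\qquad \kappa(a,a)=\frac a6. \tag{4}$$

**Lemma 1** *Let $a,b>0$.*

(a) *For every measurable $y:[0,1]\to[0,1]$,*
$$\kappa(a,b)\le a\int_0^1(1-t)y(t)^2dt+b\int_0^1t\big(1-y(t)\big)^2dt,$$
*with equality for $y(t)=y_{a,b}(t):=bt/(a(1-t)+bt)$.*

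(b) *If $a=1+\varepsilon$ and $b=1-\varepsilon$, then*
$$ab-4\kappa(a,b)=\frac{a^2b^2}2\int_{-1}^1\frac{\tau^2}{1-\varepsilon\tau}\,d\tau .$$

(c) *One has $\dfrac{ab}{3(a+b)}\le\kappa(a,b)\le\min\Big\{\dfrac{ab}{2(a+b)},\dfrac{a+b}{12}\Big\}$.*

*Proof* For (a), minimize the total integrand at each $t$. In the setting of (b), the substitution $\tau=2t-1$ gives
$$\kappa(a,b)=\frac{ab}8\int_{-1}^1\frac{1-\tau^2}{1-\varepsilon\tau}\,d\tau=\frac{ab}8\int_{-1}^1\frac{1-\tau^2}{1-\varepsilon^2\tau^2}\,d\tau .$$
The first expression yields (b), because $1-\tau^2+ab\,\tau^2=(1-\varepsilon\tau)(1+\varepsilon\tau)$. The second is at least $ab/6$, which by homogeneity is the lower bound in (c). The upper bounds follow from (a) with $y\equiv b/(a+b)$ and with $y(t)=t$. □

## 3 Arcs with Bounded Curvature

Let $\gamma:[-\beta,\beta]\to\mathcal H$ be an arc, so that $0<\beta<\pi/2$. For almost every $s$, set
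$$z(s):=\gamma(s)+\ddot\gamma(s),\qquad \nu(s):=1-\|\ddot\gamma(s)\|^2\ge0 .$$
Where the curvature equals $1$, the point $z(s)$ is the center of curvature.

Our first result controls $V$, $V'$ and $X$ through $z$ and $\nu$. The classical bow lemma of Schur [14] bounds the chord of $\gamma$ from below by $2\sin\beta$. Assertion (c) is an estimate in the opposite direction.

**Proposition 2** *Let $r=1$, $p:=\gamma(-\beta)$, $p':=\gamma(\beta)$ and $\xi,\xi'\in\mathbb S$.*

(a) *The range $\Gamma$ of $\gamma$ is $1$-prox-regular. It realizes $(p,\xi)$ and $(p',\xi')$ if and only if*
$$\langle\xi,\dot\gamma(-\beta)\rangle\le0\le\langle\xi',\dot\gamma(\beta)\rangle. \tag{5}$$

(b) *Under (5),*
$$V\ge\int_{-\beta}^{\beta}\sin(\beta-s)\big(\|z-q\|^2+\nu\big)ds,\qquad V'\ge\int_{-\beta}^{\beta}\sin(\beta+s)\big(\|z-q'\|^2+\nu\big)ds,$$
*with equalities when both inner products in (5) vanish.*

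(c) *With $w(s):=2\sin\beta\,(\cos s-\cos\beta)\ge0$, one has for every $c\in\mathcal H$*
$$X\le4\sin^2\beta+\int_{-\beta}^{\beta}w\,\big(\|z-c\|^2+\nu\big)ds .$$

*Proof* For $c\in\mathcal H$ put $\varphi:=\|\gamma-c\|^2-1$. Its derivative is Lipschitz, and almost everywhere
$$\ddot\varphi+\varphi=1+2\langle\gamma-c,\ddot\gamma\rangle+\|\gamma-c\|^2=\|z-c\|^2+\nu. \tag{6}$$
Hence, for $s_0,s_1\in[-\beta,\beta]$,
$$\varphi(s_1)=\varphi(s_0)\cos(s_1-s_0)+\dot\varphi(s_0)\sin(s_1-s_0)+\int_{s_0}^{s_1}\sin(s_1-s)\big(\|z-c\|^2+\nu\big)ds. \tag{7}$$
As $|s_1-s_0|<\pi$, the last term is nonnegative whatever the order of $s_0$ and $s_1$.

(a) Let $\zeta\in\mathbb S$. If $\zeta\in N(\Gamma;\gamma(s_0))$, the first-order condition for a nearest point gives
$$\langle\zeta,\dot\gamma(s_0)\rangle(s_1-s_0)\le0\quad\text{for all }s_1\in[-\beta,\beta].$$
Conversely, assume this condition and take $c=\gamma(s_0)+\zeta$. Then $\varphi(s_0)=0$ and $\dot\varphi(s_0)=-2\langle\zeta,\dot\gamma(s_0)\rangle$, so $\varphi\ge0$ by (7). This means that $B(c,1)\cap\Gamma=\emptyset$. Both claims follow.

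(b) Apply (7) with $(c,s_0,s_1)=(q,-\beta,\beta)$ and with $(c,s_0,s_1)=(q',\beta,-\beta)$.

(c) We may assume $c=0$. We have $w(\pm\beta)=0$, $\dot w(\pm\beta)=\mp2\sin^2\beta$ and $\ddot w+w=-\sin2\beta$. By (6) and two integrations by parts, the right-hand side in (c) equals
$$2\sin^2\beta\,\big(\|p\|^2+\|p'\|^2\big)+\sin2\beta\int_{-\beta}^\beta\big(\|\dot\gamma\|^2-\|\gamma\|^2\big)ds. \tag{8}$$
Denote the last integral by $Q(\gamma)$, and let
$$\gamma_0(s):=\frac{\sin(\beta-s)\,p+\sin(\beta+s)\,p'}{\sin2\beta}.$$
Since $\ddot\gamma_0+\gamma_0=0$ and $\gamma-\gamma_0$ vanishes at $\pm\beta$, we have $Q(\gamma)=Q(\gamma_0)+Q(\gamma-\gamma_0)$. Wirtinger's inequality gives $Q(\gamma-\gamma_0)\ge0$, because $2\beta<\pi$. Finally,
$$\sin2\beta\;Q(\gamma_0)=\sin2\beta\,\big[\langle\dot\gamma_0,\gamma_0\rangle\big]_{-\beta}^{\beta}=\cos2\beta\,\big(\|p\|^2+\|p'\|^2\big)-2\langle p,p'\rangle .$$
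So (8) is at least $\|p'-p\|^2$. □

We next build the examples needed in Section 5. They are curves of constant curvature with prescribed torsion, written in the parallel frame of Bishop [1]. Nonplanar curves of constant curvature also occur in Sussmann's study [15] of shortest paths with a curvature bound.

**Proposition 3** *Let $r=1$ and let $y:[0,1]\to[0,1]$ be nondecreasing and $C^1$. For $L\in\,]0,1/2]$ and $\omega\in[0,1/2]$, there are an arc of length $L$ in $\mathbb R^3$ and unit vectors $\xi,\xi'$ orthogonal to it at its endpoints $p,p'$, such that the couple $(p,\xi),(p',\xi')$ depends continuously on $(L,\omega)$ and satisfies*
$$L(1-L)\le\sqrt X\le L,\qquad \omega(1-\omega-L)\le\sqrt Y\le\omega, \tag{9}$$
$$V\le L^2\omega^2\int_0^1(1-t)y(t)^2dt,\qquad V'\le L^2\omega^2\int_0^1t\big(1-y(t)\big)^2dt. \tag{10}$$

*Proof* Put $\theta(s):=\omega\,y(s/L)$. Let $(T,E_1,E_2)$ be the orthonormal frame on $[0,L]$ which starts from the canonical basis and solves
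$$\dot T=\cos\theta\,E_1+\sin\theta\,E_2,\qquad \dot E_1=-\cos\theta\;T,\qquad \dot E_2=-\sin\theta\;T .$$
Set $\gamma(s):=\int_0^sT$ and $n(s,\alpha):=\cos\alpha\,E_1(s)+\sin\alpha\,E_2(s)$. Take $\xi:=n(0,0)$ and $\xi':=n(L,\omega)$. Continuity in $(L,\omega)$ follows from the continuous dependence of solutions on parameters. The bounds on $X$ follow from $\|T(s)-T(0)\|\le L$.

Here $\nu=0$ and $z(s)=\gamma(s)+n(s,\theta(s))$. The vector $D:=\partial n/\partial\alpha$ has norm one, and $\|D(s,\alpha)-E_2(0)\|\le\omega+L$ for $\alpha\in[0,\omega]$. Moreover,
$$z(0)-q=\int_0^{\theta(0)}D(0,\alpha)\,d\alpha,\qquad \dot z(s)=\dot\theta(s)D(s,\theta(s)),\qquad q'-z(L)=\int_{\theta(L)}^{\omega}D(L,\alpha)\,d\alpha .$$
Thus $q$ is joined to $q'$ by a path of length $\omega$ whose unit tangent stays within $\omega+L$ of $E_2(0)$. This gives the bounds on $Y$. It also gives $\|z(s)-q\|\le\theta(s)$ and $\|z(s)-q'\|\le\omega-\theta(s)$. The equality case of Proposition 2(b) and the inequality $\sin u\le u$ now yield (10). □

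## 4 Self-improvement of Hypomonotonicity

The estimates of [12, Theorem 2 and Proposition 5] are obtained by applying (1) to each normal separately. For submanifolds, sharp estimates relating the normal spaces at two points are known: they bound the variation of these spaces in terms of the reach (see [3, 11]). No such bound holds for general prox-regular sets, whose normal cones can jump.

There is nevertheless a constraint beyond (1). If $p,q,p',q'$ are consecutive vertices of a square of side $r$, then $V=V'=0$ and $X=Y=2$. This is the familiar lens formed by two overlapping discs, and no $r$-prox-regular set realizes it. The next theorem quantifies the obstruction.

**Theorem 1** *Consider an $r$-realizable couple with $\min\{\|p'-p\|,\|q'-q\|\}\le2r$. Then*
$$aV+bV'\ge\kappa(a,b)\,XY\quad\text{for all }a,b>0. \tag{11}$$
*In particular,*
$$\langle p'-p,q'-q\rangle\ge\frac{\|p'-p\|^2\,\|q'-q\|^2}{12r^2}. \tag{12}$$

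*Proof* By (2) and (4), inequality (12) is the case $a=b$ of (11). To prove (11) we may assume $a=1+\varepsilon$ and $b=1-\varepsilon$ with $|\varepsilon|<1$. Write $\kappa:=\kappa(a,b)$. Lemma 1(c) gives $\kappa\le ab/4\le1/4$.

**Case 1.** $\max\{X,Y\}\ge4$. Suppose first that $X\le4\le Y$. By (3),
$$0\le4\Big\|\frac{bp+ap'}2-\frac{q+q'}2\Big\|^2=4+aV+bV'-abX-Y .$$
Consequently,
$$aV+bV'\ge\frac{ab}4XY+(Y-4)\Big(1-\frac{ab}4X\Big)\ge\kappa XY .$$
Only $\|p-q\|=\|p'-q'\|=1$ was used. The case $Y\le4\le X$ therefore follows by exchanging $(p,p')$ with $(q,q')$ and $a$ with $b$.

**Case 2.** $X<4$ and $Y<4$. If $X=0$, both sides of (11) vanish. Otherwise Proposition 1(b) provides an arc $\gamma:[-\beta,\beta]\to\mathcal H$ from $p$ to $p'$ inside a realizing set. Its range also realizes the couple, so (5) holds. Put
$$f(s):=a\sin(\beta-s),\quad g(s):=b\sin(\beta+s),\quad \Delta:=q'-q,\quad c:=\frac{aq+bq'}2,\quad h:=z-c .$$
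Since $q=c-\frac b2\Delta$ and $q'=c+\frac a2\Delta$,
$$f\|z-q\|^2+g\|z-q'\|^2=(f+g)\|h\|^2-2ab\cos\beta\sin s\,\langle h,\Delta\rangle+\frac{b^2f+a^2g}4\,Y .$$
The integral of the last term is $abY\sin^2\beta$. Proposition 2(b) thus gives
$$aV+bV'\ge abY\sin^2\beta+\int_{-\beta}^\beta\Big[(f+g)\big(\|h\|^2+\nu\big)-2ab\cos\beta\sin s\,\langle h,\Delta\rangle\Big]ds. \tag{13}$$
As $\kappa Y\le1$, Proposition 2(c) gives
$$\kappa XY\le4\kappa Y\sin^2\beta+\int_{-\beta}^\beta w\,\big(\|h\|^2+\nu\big)ds. \tag{14}$$
The difference of the two weights is
$$f+g-w=2\cos\beta\,(\sin\beta-\varepsilon\sin s)>0 .$$
Subtract (14) from (13), discard the nonnegative term containing $\nu$, and minimize the integrand with respect to $h$. We obtain
$$aV+bV'-\kappa XY\ge Y\left[(ab-4\kappa)\sin^2\beta-\frac{a^2b^2}2\int_{-\beta}^\beta\frac{\cos\beta\,\sin^2s}{\sin\beta-\varepsilon\sin s}\,ds\right].$$
Using $\cos\beta\le\cos s$ and then $\tau=\sin s/\sin\beta$, we see that the last integral is at most
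$$\sin^2\beta\int_{-1}^1\frac{\tau^2}{1-\varepsilon\tau}\,d\tau .$$
The bracket is then nonnegative by Lemma 1(b). □

For outside points, the parameters $a,b$ are determined by the two distances to the set.

**Corollary 1** *Let $S$ be $r$-prox-regular and let $x,x'\in\mathrm{Tube}_r(S)$ with $\|P_S(x')-P_S(x)\|\le2r$. Put $t:=d_S(x)/r$ and $t':=d_S(x')/r$. Let $X,Y$ be associated with the normal pairs $(P_S(x),\nabla d_S(x))$ and $(P_S(x'),\nabla d_S(x'))$. Then*
$$\frac{\|x'-x\|^2}{r^2}\ge(t-t')^2+(1-t)(1-t')X+tt'Y+\kappa\big(t(1-t'),\,t'(1-t)\big)XY. \tag{15}$$

*Proof* We have $x=(1-t)p+tq$ and $x'=(1-t')p'+t'q'$. By (3),
$$\|x'-x\|^2=(t-t')^2+(1-t)(1-t')X+tt'Y+t(1-t')V+t'(1-t)V', \tag{16}$$
and Theorem 1 applies to the last two terms. □

*Remark 1* Since $X\le4$, the first two terms on the right of (15) add up to at least $\big(1-\frac{t+t'}2\big)^2X$. In this range they already give the Lipschitz estimate for $P_S$ in [12, Proposition 1(c)]. By (16) and Theorem 2(a) below, the coefficient of $XY$ is best possible for every $t,t'\in\,]0,1[$ when $\dim\mathcal H\ge3$.

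## 5 Optimality and Converse Results

For smooth convex functions, Taylor, Hendrickx and Glineur [16] showed that one quadratic two-point inequality is necessary and sufficient for interpolation. We now examine to what extent (11) plays this role for couples. Given $\lambda\ge1$, consider the condition
$$aV+bV'\ge\lambda\,\kappa(a,b)\,XY\quad\text{for all }a,b>0. \tag{$I_\lambda$}$$
Letting $a$ or $b$ tend to zero shows that it implies $V,V'\ge0$.

**Theorem 2** *Assume that $\dim\mathcal H\ge3$.*

(a) *For all $a,b>0$ and $\delta\in\,]0,4]$, the number $\kappa(a,b)$ is the infimum of $(aV+bV')/(XY)$ over the $r$-realizable couples with $X,Y\in\,]0,\delta]$. In particular, the constant $1/12$ in (12) is best possible.*

(b) *Every couple satisfying $(I_3)$ is $r$-realizable, either by a set of at most two points or by an arc of a circle of radius $r$.*

(c) *For every $\lambda>1$ there is $\delta>0$, depending only on $\lambda$, such that every couple satisfying $(I_\lambda)$ and $X,Y\le\delta$ is $r$-realizable.*

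*Proof* (a) The infimum is at least $\kappa(a,b)$ by Theorem 1. The couples of Proposition 3 with $y=y_{a,b}$ are realizable by Proposition 2(a). By (10) and Lemma 1(a), they satisfy $aV+bV'\le\kappa(a,b)L^2\omega^2$. Let $L=\omega\downarrow0$ and use (9).

In (b) and (c), if $X=0$ or $X\ge4$, the set $\{p,p'\}$ is $1$-prox-regular and realizes the couple. So we assume $0<X<4$ and put $e:=(p'-p)/\sqrt X$.

(b) By Lemma 1(c), condition $(I_3)$ gives $(a+b)(V/b+V'/a)\ge XY$. Taking the infimum over $a,b$ yields
$$\big(\sqrt V+\sqrt{V'}\big)^2\ge XY. \tag{17}$$
Write $X=4\sin^2\beta$ with $0<\beta<\pi/2$, and set $\sigma:=1-V/X\le1$, $\sigma':=1-V'/X\le1$. By (2),
$$\xi=\sigma\sin\beta\;e+u,\qquad \xi'=-\sigma'\sin\beta\;e+u',\qquad u,u'\in e^\perp,$$
where $\|u\|^2=\sigma^2\cos^2\beta+1-\sigma^2$, and likewise for $u'$.

Each $m\in\mathbb S\cap e^\perp$ defines a circular arc from $p$ to $p'$,
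$$\gamma(s):=\frac{p+p'}2+\sin s\;e+(\cos\beta-\cos s)\,m,\qquad |s|\le\beta .$$
For this arc, (5) reads
$$\langle u,m\rangle\ge\sigma\cos\beta\quad\text{and}\quad\langle u',m\rangle\ge\sigma'\cos\beta. \tag{18}$$
Each inequality has a solution $m$. The first holds for all $m$ if $\sigma\le-1$, and the second does if $\sigma'\le-1$. We may therefore assume $\sigma=\cos\vartheta$ and $\sigma'=\cos\vartheta'$ with $\vartheta,\vartheta'\in[0,\pi[$.

The inequalities (18) then define two caps of the sphere $\mathbb S\cap e^\perp$, which has dimension at least one. Their angular radii $\chi,\chi'$ satisfy
$$\|u\|\cos\chi=\cos\beta\cos\vartheta,\qquad \|u\|\sin\chi=\sin\vartheta,$$
and the same relations with primes.

Suppose the caps are disjoint. The angle between $u$ and $u'$ then exceeds $\chi+\chi'$. In particular $\chi+\chi'<\pi$. As $\cos\chi$ is an odd increasing function of $\sigma$, it follows that $\sigma+\sigma'>0$, that is, $\psi:=(\vartheta+\vartheta')/4<\pi/4$. We also get
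$$\langle\xi,\xi'\rangle<-\sigma\sigma'\sin^2\beta+\|u\|\|u'\|\cos(\chi+\chi')=\cos4\psi-\frac X2\sigma\sigma' .$$
Therefore
$$Y=X(1-\sigma-\sigma')+2-2\langle\xi,\xi'\rangle>X(1-\sigma)(1-\sigma')+4\sin^22\psi\ge8\sin^2\psi .$$
But then
$$\big(\sqrt V+\sqrt{V'}\big)^2=2X\Big(\sin\frac\vartheta2+\sin\frac{\vartheta'}2\Big)^2\le8X\sin^2\psi<XY,$$
which contradicts (17). So some $m$ satisfies (18), and Proposition 2(a) concludes.

(c) We proceed in four steps.

*Step 1: coordinates.* For a couple with $X>0$ whose normals are not parallel to $e$, write
$$\xi=\sin\alpha\;e+\cos\alpha\;m,\qquad \xi'=-\sin\alpha'\,e+\cos\alpha'\,m',\qquad \mu:=\|m-m'\|,$$
with $|\alpha|,|\alpha'|<\pi/2$ and $m,m'\in\mathbb S\cap e^\perp$. By (2),
$$\sin\alpha=\frac{X-V}{2\sqrt X},\qquad \sin\alpha'=\frac{X-V'}{2\sqrt X}, \tag{19}$$
$$Y=\frac{(V+V')^2}{4X}+(\cos\alpha-\cos\alpha')^2+\mu^2\cos\alpha\cos\alpha'. \tag{20}$$
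Suppose that $V,V'\ge0$ and $X,Y\le\delta\le1/4$. Since $V+V'\le2\sqrt{XY}$ by (2), the right-hand sides in (19) have modulus at most $\sqrt\delta$. The coordinates are thus defined, and $|\cos\alpha-\cos\alpha'|\le|\sin\alpha-\sin\alpha'|$. Hence (19) and (20) give
$$Y-\frac{(V+V')^2}{2X}\le\mu^2\le\frac Y{1-\delta}. \tag{21}$$

*Step 2: choice of $\delta$.* Fix $\eta\in\,]0,1[$ with $(1+\eta)^5\le\lambda$. We mark with a subscript $0$ the quantities attached to the couples of Proposition 3. By (10), $V_0+V_0'\le L^2\omega^2$. So (9) and (21) provide $\delta_0\in\,]0,1/2]$, independent of $y$, such that for $L,\omega\le\delta_0$
$$\frac L{1+\eta}\le\sqrt{X_0}\le L,\qquad \mu_0\ge\frac\omega{1+\eta},\qquad \mu_0=0\ \text{ if }\omega=0. \tag{22}$$
Choose $\delta>0$ with $4\sqrt\delta\le\delta_0$ and $(1-\delta)^{-1}\le1+\eta$. Consider a couple satisfying $(I_\lambda)$, $0<X\le\delta$ and $Y\le\delta$. By (21), $\mu^2\le(1+\eta)Y$.

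*Step 3: choice of $y$.* For $|\varepsilon|<1$ put $y_\varepsilon:=y_{1+\varepsilon,1-\varepsilon}$, and let $y_1\equiv0$, $y_{-1}\equiv1$. By dominated convergence, the functions
$$v(\varepsilon):=\int_0^1(1-t)y_\varepsilon^2\,dt,\qquad v'(\varepsilon):=\int_0^1t(1-y_\varepsilon)^2dt$$
are continuous on $[-1,1]$. The closed sets $\{\varepsilon:\lambda XYv(\varepsilon)\le V\}$ and $\{\varepsilon:\lambda XYv'(\varepsilon)\le V'\}$ contain $1$ and $-1$ respectively. By $(I_\lambda)$ and Lemma 1(a), they cover $[-1,1]$. By connectedness they share a point $\varepsilon$. We use Proposition 3 with $y=y_\varepsilon$.

*Step 4: matching the couple.* Let $(L,\omega)$ range over the rectangle
$$[\sqrt X,(1+\eta)\sqrt X]\times[0,(1+\eta)\mu],$$
on which (22) holds. The continuous function $X_0-X$ is nonpositive on the left side and nonnegative on the right side. The continuous function $\mu_0-\mu$ is nonpositive on the bottom and nonnegative on the top. By the Poincaré–Miranda theorem [10], or the intermediate value theorem if $\mu=0$, they have a common zero.

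At this zero, $L^2\omega^2\le(1+\eta)^5XY\le\lambda XY$. So (10) and Step 3 give $V_0\le V$ and $V_0'\le V'$. By (19), $\alpha\le\alpha_0$ and $\alpha'\le\alpha_0'$.

The triples $(e_0,m_0,m_0')$ and $(e,m,m')$ have the same Gram matrix, and $X_0=X$. We can therefore embed $\mathbb R^3$ isometrically in $\mathcal H$ so that the triples coincide and the arc $\gamma$ runs from $p$ to $p'$. As $L\le1/2$, we have $\langle e,\dot\gamma\rangle>0$. Since $\xi_0\perp\dot\gamma(0)$ and $\xi_0'\perp\dot\gamma(L)$,
$$\frac{\langle\xi,\dot\gamma(0)\rangle}{\cos\alpha}=(\tan\alpha-\tan\alpha_0)\langle e,\dot\gamma(0)\rangle\le0,\qquad \frac{\langle\xi',\dot\gamma(L)\rangle}{\cos\alpha'}=(\tan\alpha_0'-\tan\alpha')\langle e,\dot\gamma(L)\rangle\ge0 .$$
By Proposition 2(a), the arc realizes the couple. □

*Remark 2* The factor $3$ in (b) cannot be replaced by any $\lambda<3/2$, so a smallness assumption is needed in (c).

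To see this, fix $X\in\,]0,4[$. For small $V>0$, (19) and (20) show that some couple has $V'=V$ and $Y=12V/(\lambda X)$. It satisfies $(I_\lambda)$ because $\kappa(a,b)\le(a+b)/12$. Suppose it is realizable, and take an arc on $[-\beta,\beta]$ as in Proposition 1(b). We have
$$w=\sin(\beta-s)+\sin(\beta+s)-\sin2\beta\le2\sin(\beta-s),$$
so Proposition 2 with $c=q$ gives $X\le4\sin^2\beta+2V$. Minimizing over $z$ in Proposition 2(b) gives
$$\frac{\lambda X}6=\frac{V+V'}Y\ge\int_{-\beta}^\beta\frac{\sin(\beta-s)\sin(\beta+s)}{\sin(\beta-s)+\sin(\beta+s)}\,ds .$$
As $X\to4$ and $V\to0$, we get $\beta\to\pi/2$, and the integral tends to $1$. Thus $\lambda\ge3/2$. We do not know the best factor in $[3/2,3]$.

The two-point estimates of [12] are rational inequalities between distances and inner products. The logarithm in (4) shows that no finite list of such estimates is final.

**Corollary 2** *If $\dim\mathcal H\ge3$, the set $\mathcal R\subset\mathbb R^4$ of the quadruples $(X,Y,V,V')$ of $r$-realizable couples is not semialgebraic.*

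*Proof* By Theorem 2(a),
$$\kappa(a,1)=\inf\Big\{\frac{aV+V'}{XY}:(X,Y,V,V')\in\mathcal R,\ X,Y\in\,]0,4]\Big\}.$$
If $\mathcal R$ were semialgebraic, the Tarski–Seidenberg theorem [2] would make $\kappa(\cdot,1)$ a semialgebraic function. By (4), the logarithm would then be semialgebraic on $]1,+\infty[$, which is false. □

## 6 Interpolation at Many Points

One may hope that estimates involving three or more points would decide the realizability of arbitrary families. For $C^m$ functions on $\mathbb R^n$, tests on a bounded number of points decide extendability up to a constant factor in the norm [7]. Fefferman and Klartag [8] showed that this factor cannot in general be taken close to $1$. We prove an analogous negative result for prox-regular sets.

The example is a chain of tangent discs. We use the connectedness of small pieces of a prox-regular set, which goes back to Federer [6] and Vial [17], to force the set through each gap of the chain in turn.

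**Theorem 3** *Assume that $\dim\mathcal H\ge2$ and let $k\ge1$ be an integer. There is a family $\mathcal F$ of normal pairs, finite if $\dim\mathcal H=2$, such that:*

(a) *any $k$ members of $\mathcal F$ form an $r$-realizable family;*

(b) *the family $\mathcal F$ is not $0.93r$-realizable.*

*Proof* Write $\mathcal H=\mathbb R^2\times\mathcal H_0$, let $(e_1,e_2)$ be the canonical basis of $\mathbb R^2$, and put $\rho:=0.93$. For $0\le i\le k+1$, set
$$q_i:=\Big(\sqrt2\,i,\ \frac{(-1)^i}{\sqrt2}\Big),\qquad c_i:=q_i+(1-\rho)e_1 .$$
The points $q_i$ are at mutual distance at least $2$, with equality for consecutive ones. For $1\le i\le k+1$, let $p_i:=q_i+e_1=c_i+\rho e_1$, and define the gap
$$G_i:=\{y\in[c_{i-1},c_i]:\rho\le\|y-c_i\|\le2-\rho\}.$$
The endpoints of $G_1$ lie at distances $\rho$ and $2-\rho$ from $c_0$, and $\|c_0-q_0\|=1-\rho$. So we can choose $p_0\in G_1$ with $\|p_0-q_0\|=1$.

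We form $k+2$ groups of planar normal pairs. For $0\le i\le k$, group $i$ consists of $(p_i,q_i-p_i)$. Group $k+1$ consists of the four pairs $(p_{k+1},\pm e_1)$, $(p_{k+1},\pm e_2)$. The family $\mathcal F$ consists of all $((p,v),(\xi,0))$ with $(p,\xi)$ in one of the groups and $v\in\mathcal H_0$.

(a) Any $k$ members of $\mathcal F$ leave some group $j$ unused. It suffices to realize all the other groups by a $1$-prox-regular set $S_j\subset\mathbb R^2$, and then take $S_j\times\mathcal H_0$.

For $j=0$, take $S_0:=\{p_1,\dots,p_{k+1}\}$, whose points are at mutual distance at least $2$. For $j\ge1$, take
$$S_j:=\Big(\{y:\langle y,e_1\rangle\le\sqrt2\,j\}\setminus\bigcup_{i<j}B(q_i,1)\Big)\cup\{p_i:j<i\le k+1\}.$$
The removed discs are disjoint and lie in the half-plane. The isolated points are at distance at least $2$ from one another and from the half-plane. Hence $d_{S_j}$ is $C^1$ on $\mathrm{Tube}_1(S_j)$, and $S_j$ is $1$-prox-regular by Proposition 1(a). It realizes group $i$ for $i<j$ because $p_i$ lies on the boundary of the removed disc $B(q_i,1)$. It does so for $i>j$ because $p_i$ is isolated.

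(b) Suppose that a $\rho$-prox-regular set $S$ realizes $\mathcal F$. Then
$$S\cap\big(B(c_i,\rho)\times\mathcal H_0\big)=\emptyset\quad\text{for }1\le i\le k+1. \tag{23}$$
For $i\ge1$ put $u_i:=(c_{i-1}-c_i)/2$, a unit vector with $\langle u_i,e_1\rangle=-1/\sqrt2$. Any $y=c_i+Ru_i\in G_i$ has $0.93\le R\le1.07$, so
$$0<\|y-p_i\|^2=R^2+\rho^2+\sqrt2R\rho<3.42<4\rho^2. \tag{24}$$

We claim that $S$ meets $G_i\times\mathcal H_0$ for $1\le i\le k+1$. This holds for $i=1$ by the choice of $p_0$.

Assume that $i\le k$ and $x=(y,v)\in S$ with $y=c_i+Ru_i\in G_i$. Let $\tilde x:=(p_i,v)\in S$. Every $x''\in[x,\tilde x]$ satisfies
$$d_S(x'')\le\frac{\|x-\tilde x\|}2-\Big\|x''-\frac{x+\tilde x}2\Big\|<\rho .$$
Thus $P_S$ maps the segment $[x,\tilde x]$ onto a path in $S$ from $x$ to $\tilde x$, contained in the closed ball with diameter $[x,\tilde x]$. Its projection on $\mathbb R^2$ joins $y$ to $p_i$ within the disc with diameter $[y,p_i]$.

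The unit vector $u^+:=(c_{i+1}-c_i)/2$ is orthogonal to $u_i$, and $\langle u^+,e_1\rangle=1/\sqrt2$. Since $\langle y-c_i,u_i\rangle>0>\langle p_i-c_i,u_i\rangle$, the projected path contains a point $y^+=c_i+tu^+$ with $t\in\mathbb R$. Membership in the disc means that
$$0\ge\langle y^+-y,\,y^+-p_i\rangle=t^2-\frac{\rho t}{\sqrt2}-\frac{\rho R}{\sqrt2}.$$
This quadratic is negative at $t=0$ and positive at $t=-\rho$ and $t=2$. Hence $-\rho<t<2$. By (23), $|t|\ge\rho$ and $|t-2|\ge\rho$. So $\rho\le t\le2-\rho$, that is, $y^+\in G_{i+1}$. The claim follows by induction.

Finally, take $(y,v)\in S$ with $y\in G_{k+1}$. The convex cone $N(S;(p_{k+1},v))$ contains $(\pm e_1,0)$ and $(\pm e_2,0)$, hence also $(y-p_{k+1},0)$, which is nonzero. Inequality (1) with radius $\rho$ then gives $\|y-p_{k+1}\|\ge2\rho$. This contradicts (24). □

*Remark 3* Theorem 3 is consistent with the two-point characterizations in [12], which test the distance function of a given set at all nearby points. It concerns values and gradients prescribed on a subset: such data can satisfy every $k$-point estimate valid for $r$-prox-regular sets without coming from one. We do not claim that the constant $0.93$ is optimal.
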